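# THE COST OF VERIFYING OPTIMALITY CONDITIONS FOR IRREGULAR CONIC-CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional optimization problems whose constraints are defined by a closed convex pointed cone with nonempty interior. The optimality conditions of Izmailov and Solodov for the irregular case can be checked, for a given direction, from one directional derivative of the constraint Jacobian. We estimate how many such derivatives a randomized method needs when no direction is given. For normalized data and a fixed small margin, the answer is governed by the Dvoretzky dimension $k$ of the cone. In $n$ variables, $e^{O(k)}\log n$ evaluations suffice. For every $\kappa\in(0,1)$, at least $c_\kappa\min\{n^{1-\kappa},e^{c_\kappa k}\}$ are necessary, even for quadratic constraints that are uniformly second-order regular. Thus the cost is polynomial in the number of scalar inequalities, while one Lorentz cone constraint of dimension $O_\kappa(\log n)$ can require order $n^{1-\kappa}$ evaluations. For orthants and semidefinite cones that are large relative to the margin, we also find the order of dependence of the exponent on the margin.

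**Key words.** tangent cone, second-order regularity, optimality conditions, oracle complexity, Dvoretzky dimension

**AMS subject classifications.** 90C30, 90C60, 68Q17, 46B07

## 1. Introduction

Let $Y$ be a real linear space of finite dimension $m\ge1$, and let $K\subset Y$ be a closed convex pointed cone with nonempty interior. We deal with the problem

$$\min\{f(x)\mid x\in D\},\qquad D=\{x\in\mathbb R^n\mid F(x)\in K\},\tag{1.1}$$

where $n\ge2$, $f$ is differentiable, and $F$ is twice differentiable at a point $\bar x\in D$. Robinson's constraint qualification is not assumed. Put

$$K_1=\operatorname{cl}(K+\operatorname{lin}\{F(\bar x)\}),\qquad K_2=\operatorname{cl}(K+\operatorname{lin}\{F(\bar x)\}+\operatorname{Im}F'(\bar x)),$$

$$H_2(\bar x)=\{h\mid F'(\bar x)h\in K_1,\ F''(\bar x)[h]^2\in K_2\}.$$

Izmailov and Solodov [16, Theorem 2.2] proved that the tangent cone $T_D(\bar x)$ lies in $H_2(\bar x)$. They also proved that $h\in H_2(\bar x)$ is tangent if $F'(\bar x)h\in K+\operatorname{lin}\{F(\bar x)\}$ and the constraints are *second-order regular* with respect to $h$. The latter means that, for some $\bar h$,

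$$\begin{aligned}F'(\bar x)\bar h&\in K+\operatorname{lin}\{F(\bar x)\},\\ F''(\bar x)[h,\bar h]&\in\operatorname{int}K+\operatorname{lin}\{F(\bar x)\}+\operatorname{Im}F'(\bar x).\end{aligned}\tag{1.2}$$

Any such $h$ with $\langle f'(\bar x),h\rangle<0$ shows that $\bar x$ is not a local solution. On the other hand, $\bar x$ is a strict local solution if

$$\langle f'(\bar x),h\rangle>0\quad\forall\,h\in H_2(\bar x)\setminus\{0\}.\tag{1.3}$$

For a prescribed $h$, these conditions involve the second derivative only through the linear operator $F''(\bar x)[h]:\mathbb R^n\to Y$. The same is true of the multiplier rule for finitely generated cones in [16, Theorem 3.2]. One evaluation of this operator can therefore certify nonoptimality. However, the theory does not supply the direction. One might hope for improved conditions that locate it, or dispense with it, at a cost far below the $n$ evaluations that determine all of $F''(\bar x)$.

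Our goal is to establish how far such an improvement can go. For normalized problems in which optimality or nonoptimality holds with a fixed small margin, the answer depends on one number $k$. Up to absolute factors, $k$ is the largest dimension of a section of $K$, through the interior point used for normalization, that is within a factor of 2 of a Lorentz cone. The cost is exponential in $k$, up to a factor $\log n$, until it comes close to $n$ (Theorem 2.3). The lower bound holds on problems for which the theory of [16] is exact, in the sense that $T_D(\bar x)=H_2(\bar x)$ and (1.2) holds uniformly on the unit vectors of this cone.

Section 2 states the main result. Sections 3 and 4 contain the lower and upper bounds. Earlier work and three examples are discussed in section 5, and some consequences in section 6.

We use the following notation. Euclidean norms of vectors are written $|\cdot|$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line. A *GOE matrix* of order $\nu$ is a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2/\nu$ on the diagonal and $1/\nu$ off it. The appendix contains the auxiliary facts that we need.

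## 2. The verification problem

Fix $e\in\operatorname{int}K$, and measure constraint violation by

$$\gamma(y)=\min\{\alpha\in\mathbb R\mid y+\alpha e\in K\},\qquad\|y\|=\max\{\gamma(y),\gamma(-y)\}.$$

The function $\gamma$ is sublinear, $\gamma(y+\alpha e)=\gamma(y)-\alpha$, and $K=\{y\mid\gamma(y)\le0\}$. Moreover, $\|\cdot\|$ is a norm, $\|e\|=1$, and in this norm $\operatorname{dist}(y,K)=\max\{\gamma(y),0\}$. With the usual choices of $e$, we obtain the maximum norm for an orthant and the spectral norm for the semidefinite cone.

Throughout, the data are normalized so that, for all $h,\xi$,

$$|f'(\bar x)|\le1,\qquad\|F'(\bar x)h\|\le|h|,\qquad\|F''(\bar x)[h,\xi]\|\le|h||\xi|.\tag{2.1}$$

Define the residual

$$\omega(h)=\max\{\langle f'(\bar x),h\rangle,\ \operatorname{dist}(F'(\bar x)h,K_1),\ \operatorname{dist}(F''(\bar x)[h]^2,K_2)\}.$$

Condition (1.3) says that $\omega>0$ on the unit sphere. For a margin $\varepsilon>0$, we distinguish two situations.

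**(A)** $\omega(h)\ge\varepsilon$ for every unit vector $h$.

**(B)** Some unit vector $h$ satisfies $\langle f'(\bar x),h\rangle\le-\varepsilon$, $F'(\bar x)h\in K+\operatorname{lin}\{F(\bar x)\}$, and
$$F''(\bar x)[h]^2-\varepsilon e\in K+\operatorname{lin}\{F(\bar x)\}+\operatorname{Im}F'(\bar x).$$

In case (A), $\bar x$ is a strict local solution. In case (B), (1.2) holds with $\bar h=h$, and $\bar x$ is not a local solution.

**DEFINITION 2.1.** *A* method *is given $K,e,\varepsilon,F(\bar x),F'(\bar x)$, and $f'(\bar x)$. It makes* calls *$h\mapsto F''(\bar x)[h]$ and then accepts or rejects $\bar x$. Its calls and its answer are measurable functions of the preceding information and of a random seed. We denote by $N_K(n,\varepsilon)$ the least budget of calls with which some method accepts in case (A) and rejects in case (B), with probability at least $2/3$ on each such problem satisfying* (2.1).

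Only calls are counted. A lower bound on $N_K$ thus applies whatever optimality conditions the method uses and whatever computations they require.

**DEFINITION 2.2.** *The* Dvoretzky dimension *of $(K,e)$ is*
$$k=\sup\mathbb E\|Tg\|^2,$$
*where $T$ ranges over linear operators of norm at most 1 from finite-dimensional Euclidean spaces into $Y$, and $g$ is a standard Gaussian vector. For $t\ge1$, let $d(t)$ be the largest $p\ge0$ for which there is a linear operator $T:\mathbb R^p\to Y$ such that*
$$|\xi|/t\le\gamma(T\xi)\le|\xi|\quad\forall\,\xi\in\mathbb R^p.\tag{2.2}$$

Condition (2.2) places the section of $K$ by $\operatorname{lin}\{e\}+\operatorname{Im}T$ between two Lorentz cones. It implies $\|T\xi\|\le|\xi|$. We can now state the main result.

**THEOREM 2.3.** *There are absolute constants $\varepsilon_0,C>0$, and for each $\kappa\in(0,1)$ a constant $c_\kappa>0$ depending only on $\kappa$, such that*
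$$c_\kappa\min\{n^{1-\kappa},\exp(c_\kappa k)\}\ \le\ N_K(n,\varepsilon)\ \le\ \min\{n,\ \exp(Ck/\varepsilon^2)\log n\}$$
*for every $(K,e)$ as above, every $n\ge2$, and every $\varepsilon\in(0,\varepsilon_0]$.*

The bound $n$ is trivial. The other two bounds follow from Theorems 3.3 and 4.3, together with the following form of the Dvoretzky–Milman theorem (see [11, 14, 18]).

**LEMMA 2.4.** *We have $1\le k\le m$, $\log m\le Ck$, $d(t)\le t^2k$, and $d(2)\ge\lfloor k/144\rfloor$.*

*Proof.* The operator $\alpha\mapsto\alpha e$ gives $k\ge1$. Projection onto $(\operatorname{Ker}T)^\perp$ gives $k\le m$. The logarithmic bound is in Lemma A.1, and (2.2) gives $k\ge p/t^2$.

For the last assertion, assume $k\ge144$. Choose $T_0$ of norm at most 1 with $\mathbb E\|T_0g\|^2\ge k-1$. By the Gaussian Poincaré inequality, $\mathbb E\|T_0g\|\ge\sqrt{k-2}$. If $l\le\gamma$ is a linear functional, then
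$$|l(y)|\le\|y\|\le\gamma(y)+\gamma(-y)+|l(y)|.$$
Since $\mathbb E|l(T_0g)|\le1$, it follows that $\mathbb E\gamma(T_0g)\ge(\sqrt{k-2}-1)/2\ge\sqrt k/3$.

Let $\Gamma$ be a standard Gaussian matrix with $p=\lfloor k/144\rfloor$ columns. Let $\alpha_-$ and $\alpha_+$ be the minimum and maximum of $\gamma(T_0\Gamma\xi)$ over $|\xi|=1$. Lemma A.2 gives
$$\mathbb E(2\alpha_--\alpha_+)\ge\sqrt k/3-3\sqrt p>0.$$
For a realization with $2\alpha_->\alpha_+$, both numbers are positive, and $T=T_0\Gamma/\alpha_+$ satisfies (2.2) with $t=2$. □

## 3. Lower bound

Let $S$ be a finite set of unit vectors in $\mathbb R^p$. Take GOE matrices $W_1,\dots,W_p$ of order $\nu\ge3$, a vector $u\sim\mathcal N(0,I/\nu)$, and a uniformly distributed $s\in S$, all independent. We compare two models:

$$\text{null: }A_i=W_i,\qquad\qquad\text{planted: }A_i=W_i+2s_iuu^\top.$$

Write $W(\lambda)=\sum_i\lambda_iW_i$, $A(\lambda)=\sum_i\lambda_iA_i$, and $Q(w)=(\langle A_iw,w\rangle)_{i=1}^p$. Put $r=13/6$, and for $x=(\tau,z,w)\in\mathbb R\times\mathbb R^p\times\mathbb R^\nu$ define

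$$G(x)=\big(Q(w)-\tau z,\ \ |w|^2-\tau^2,\ \ |z|^2-r^2\tau^2\big)\in\mathbb R^{p+2}.$$

We first show that $G$ behaves differently in the two models, and then that few calls cannot tell the models apart.

Let $\varphi(t)=2$ for $t\le1$, and $\varphi(t)=t+1/t$ for $t\ge1$. Consider the event

$$|\lambda_{\max}(W(\lambda)+tuu^\top)-\varphi(t)|\le c_1\qquad\forall\,|\lambda|=1,\ \forall\,t\in[-2,2].\tag{3.1}$$

**LEMMA 3.1.** *There is an absolute constant $c_1\in(0,1/10]$ such that* (3.1) *implies the following statements.*

1. *In both models, $|G'(x)\xi|\le12|x||\xi|$ for all $x,\xi$.*
2. *In the null model, $|G(x)|\ge c_1$ for every unit $x$.*
3. *In the planted model, $G$ has a unit zero with $\tau\ge1/3$. Furthermore, if $|x|=1$ and $|G(x)|\le c_1$, then $|G'(x)^\top y|\ge c_1|y|$ for all $y$.*

*The probability of* (3.1) *tends to 1 as $\nu\to\infty$ and $p/\nu\to0$.*

*Proof.* Let first $c_1\le1/10$ be arbitrary. By (3.1), $\|A(\lambda)\|\le3|\lambda|$ in both models. Hence $|Q(w)|\le3|w|^2$ and $|G(x)|\le6|x|^2$. Statement 1 follows by polarization.

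In the planted model, $|Q(w)|\le2+c_1<r$ for a unit vector $w\perp u$. For a leading unit eigenvector of $A(s)$, we have $|Q(w)|\ge5/2-c_1>r$. Thus $|Q(w)|=r$ for some unit $w$. Then $(1,Q(w),w)$ is a zero of $G$ of length $\sqrt{2+r^2}<3$.

Suppose that no $c_1$ ensures the remaining parts of statements 2 and 3. Then there is a sequence of counterexamples with $c_1\to0$, possibly of varying dimensions. Along it we have unit vectors $x$ with $G(x)=o(1)$. The last two components of $G$ give $\tau^2\to1/(2+r^2)$. After rescaling $x$ so that $\tau=1$, we obtain
$$|w|=1+o(1),\qquad z=Q(w)+o(1),\qquad|z|=r+o(1).$$
In the null model this contradicts $|Q(w)|\le(2+c_1)|w|^2$.

In the planted model we also have unit vectors $y=(\lambda,\alpha,\beta)$ with $G'(x)^\top y=o(1)$. The $z$- and $w$-components of this relation are
$$\lambda=2\beta z+o(1),\qquad A(\lambda)w+\alpha w=o(1).$$
Since $|y|=1$, they force $\beta$ to stay away from zero. Put $\lambda^0=z/|z|$. Then $A(\lambda^0)w$ is within $o(1)$ of a multiple of $w$. Taking the inner product with $w$ identifies this multiple, and we get
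$$A(\lambda^0)w=rw+o(1),\qquad Q(w)=r\lambda^0+o(1).$$

By interlacing, all eigenvalues of $A(\lambda^0)$ except the largest are at most $2+c_1$. The largest therefore tends to $r=\varphi(3/2)$, and (3.1) gives $\langle\lambda^0,s\rangle\to3/4$. Let $\vartheta=\arccos(3/4)$. Rotate $\lambda^0$ away from $s$, in their common plane, through a fixed angle $b$, and call the result $\lambda^b$. We have
$$\lambda_{\max}(A(\lambda^b))\,|w|^2\ge\langle\lambda^b,Q(w)\rangle.$$
In the limit, $\varphi(2\cos(\vartheta+b))\ge r\cos b$. At $b=0$ the two sides agree, the derivative of the left side is negative, and that of the right side is zero. This is a contradiction for small $b>0$.

Finally, fix $c_1$. Take a sufficiently fine symmetric net of the unit sphere, with at most $\exp(Cp)$ points, and a sufficiently fine finite grid in $[-2,2]$ containing 0. By Lemma A.4 and a union bound, with probability tending to 1 the inequality in (3.1) holds at all these points with $u/|u|$ in place of $u$ and $c_1/2$ in place of $c_1$. The case $t=0$ then gives $\sup_{|\lambda|=1}\|W(\lambda)\|\le5$. The functions in (3.1) are consequently Lipschitzian in $(\lambda,t)$ with an absolute constant. Since $|u|\to1$ in probability, the last assertion follows. □

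A method that knew $s$ could detect the planted model by applying powers of $A(s)$. The next proposition rests on the fact that a short sequence of calls can imitate such powers for only a few elements of $S$.

**PROPOSITION 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $\ell,q\ge1$ be integers, and let $M=4\ell2^\ell$. Assume that $|\langle s,s'\rangle|^\ell\le1/|S|$ for distinct $s,s'\in S$, and that*
$$qM^2\le c_0|S|,\qquad pqM^8\log^2\nu\le c_0\nu.\tag{3.2}$$
*Then, for any randomized method making at most $q$ adaptive calls $v\mapsto(A_1v,\dots,A_pv)$, the probabilities of acceptance in the two models differ by at most $1/10$.*

*Proof.* Conditioning on the seed, we may assume that the method is deterministic. By linearity, we may assume that it makes exactly $q$ calls, at orthonormal vectors $v_1,\dots,v_q$. Let $V_j=(v_1,\dots,v_j)$ and $P_j=I-V_jV_j^\top$. Since the matrices are symmetric, the new information in call $j$ consists of
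$$\xi_{ij}=P_jA_iv_j,\qquad\eta_{ij}=\langle A_iv_j,v_j\rangle,\qquad i=1,\dots,p.$$

In the null model, given the past, these variables are independent, with laws $\mathcal N(0,P_j/\nu)$ and $\mathcal N(0,2/\nu)$. This follows by induction from orthogonal invariance: the unobserved blocks $P_jW_iP_j$ retain their Gaussian law. In the planted model with $s,u$ fixed, the same holds with means $2s_ia_jP_ju$ and $2s_ia_j^2$, where $a_j=\langle u,v_j\rangle$.

For a given $s$, put $\xi_j=\sum_is_i\xi_{ij}$ and $\eta_j=\sum_is_i\eta_{ij}$. The conditional likelihood ratio of call $j$ is then
$$R_j(u)=\exp\big\{\nu\big(2a_j\langle\xi_j,u\rangle-2a_j^2|P_ju|^2+\eta_ja_j^2-a_j^4\big)\big\}.\tag{3.3}$$
From now on, $\mathbb P$ and $\mathbb E$ refer to the null model.

*Step 1: a good event.* Let $\Xi_j$ be the matrix with columns $\xi_{il}$, $i\le p$, $l\le j$. Let $L_i$ be the strictly lower triangular $q\times q$ matrix with entries $(L_i)_{jl}=\langle v_j,\xi_{il}\rangle$. Put $L(s)=\sum_is_iL_i$, and let $L^{(j)}(s)$ be its leading $j\times j$ block. With $\Delta=1/(40M^2)$, let $\mathcal G_j(s)$ be the event
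$$\|\Xi_j^\top\Xi_j-I\|\le\Delta,\qquad\sum_{i\le p,\,l\le j}\eta_{il}^2\le\Delta^2,\qquad\|(I-2L^{(j)}(s))^{-1}\|\le M.\tag{3.4}$$
It is determined by the first $j$ calls, and triangularity gives $\mathcal G_q(s)\subset\mathcal G_j(s)$. Let $\mathcal G_0(s)$ be the sure event. We claim that
$$\frac1{|S|}\sum_{s\in S}\mathbb P(\mathcal G_q(s))\ge0.98.\tag{3.5}$$

Add to each $\xi_{ij}$ a combination of $v_1,\dots,v_j$ with fresh independent $\mathcal N(0,1/\nu)$ coefficients. The resulting vectors are independent $\mathcal N(0,I/\nu)$ vectors. They form a matrix $\Gamma=\Xi_q+V_q\Gamma_0$, where $\Gamma_0$ is a $q\times pq$ Gaussian matrix with a fixed pattern of entries replaced by zeros. By Lemma A.2 and Jensen's inequality,
$$\mathbb E\|\Gamma^\top\Gamma-I\|+\mathbb E\|\Gamma_0\|\le C\sqrt{pq/\nu}.$$
Also, $\mathbb E\sum\eta_{ij}^2=2pq/\nu$. By (3.2) and Markov's inequality, the first two conditions in (3.4) hold for $j=q$ with probability at least $0.99$ if $c_0$ is small.

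Suppose that they hold. Then $\sum_iL_iL_i^\top=V_q^\top\Xi_q\Xi_q^\top V_q\preceq(1+\Delta)I$. Iterating and taking the trace, we obtain
$$\sum_{i_1,\dots,i_\ell}\|L_{i_1}\cdots L_{i_\ell}\|_F^2\le q(1+\Delta)^\ell\le2q.$$
Each entry of $L(s)^\ell$ is the inner product of $s^{\otimes\ell}$ with the tensor formed by the corresponding entries of these products. The Gram matrix of the tensors $s^{\otimes\ell}$, $s\in S$, has absolute row sums at most 2, and hence norm at most 2. Therefore
$$\sum_{s\in S}\|L(s)^\ell\|_F^2\le4q.$$

It follows that $\|(2L(s))^\ell\|\le1/2$ for all but at most $16q4^\ell\le qM^2\le c_0|S|$ elements $s$. For the nonexceptional ones, using $\|L(s)\|\le\sqrt{1+\Delta}$, we get
$$\|(I-2L(s))^{-1}\|\le2\sum_{i=0}^{\ell-1}\|2L(s)\|^i\le M.$$
This proves (3.5).

*Step 2: the conditional law of $u$.* Fix $s$ and $j<q$. Let $\rho=c/M\le1$, where the small absolute constant is chosen below. Let $\mu_j$ be the probability measure whose density with respect to $\mathcal N(0,I/\nu)$ is
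$$Z_j^{-1}R_1(u)\cdots R_j(u)\,\mathbf 1\{|V_j^\top u|\le\rho\}.$$
Here $Z_j$ is the normalizing constant, defined in the same way for $j=q$, and $Z_0=1$. We claim that on $\mathcal G_j(s)$, with $\sigma=6M$,
$$\int\exp\langle z,u\rangle\,d\mu_j(u)\le\exp\frac{\sigma^2|z|^2}{2\nu}\qquad\forall\,z\in\mathbb R^\nu.\tag{3.6}$$

This is clear for $j=0$. For $j\ge1$, write $u=V_ja+b$ with $b=P_ju$, and put
$$L=L^{(j)}(s),\qquad B=P_j(\xi_1,\dots,\xi_j),\qquad\Theta=\operatorname{diag}(\eta_1,\dots,\eta_j).$$
The matrix $L^\top L+B^\top B$ is the Gram matrix of $\xi_1,\dots,\xi_j$. By (3.4), it is within $\Delta$ of $I$, and $\|\Theta\|\le\Delta$. Summing the exponents in (3.3) gives
$$\nu^{-1}\log(R_1\cdots R_j)=2\langle La,a\rangle+\langle\Theta a,a\rangle+2\langle Ba,b\rangle-2|a|^2|b|^2-|a|^4.$$

Put $\chi=1+4|a|^2$. Under $\mu_j$, the law of $b$ given $a$ is $\mathcal N(2Ba/\chi,\,P_j/(\nu\chi))$. Integrating over $b$, we find that $a$ has density proportional to $\exp(-\nu\Psi(a))$ on the ball $|a|\le\rho$, where
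$$\Psi(a)=\frac{|a|^2}2-2\langle La,a\rangle-\langle\Theta a,a\rangle+|a|^4+\frac{\nu-j}{2\nu}\log\chi-\frac{2|Ba|^2}\chi.$$
Direct differentiation gives
$$\Psi''(0)=(I-2L)^\top(I-2L)+4(I-L^\top L-B^\top B)-2\Theta-\frac{4j}\nu I.$$
Since $j/\nu\le\Delta$ by (3.2), we have $\Psi''(0)\succeq(M^{-2}-10\Delta)I=\frac34M^{-2}I$.

The difference between $\Psi$ and its quadratic part is
$$|a|^4+\frac{\nu-j}{2\nu}(\log\chi-4|a|^2)+\frac{8|a|^2|Ba|^2}\chi.$$
Its Hessian has norm at most $C|a|^2$ for $|a|\le1$. We choose the constant in $\rho$ so that $\Psi''\succeq I/(2M^2)$ on the whole ball.

The law of $a$ is symmetric. The conditional mean $V_ja+2Ba/\chi$ of $u$ is odd in $a$, with Lipschitz constant at most $1+2\|B\|\le4$. Lemma A.3 and the conditional Gaussian law of $b$ now bound the left side of (3.6) by $\exp((32M^2+1)|z|^2/(2\nu))$. This proves the claim.

Let $\Pi$ be an orthogonal projector of rank $i$. Substitute $z=\sqrt{\nu/(2\sigma^2)}\,\Pi g$ in (3.6) and average over a standard Gaussian vector $g$. We obtain $\int\exp(\nu|\Pi u|^2/(4\sigma^2))\,d\mu_j\le2^{i/2}$, and hence
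$$\mu_j\{|\Pi u|^2>4\sigma^2(i+\log\nu)/\nu\}\le1/\nu.\tag{3.7}$$

*Step 3: the effect of one call.* The vector $v_{j+1}$ is determined by the first $j$ calls. On $\mathcal G_j(s)$, define
$$U=\{u\mid\nu a_{j+1}^2\le8\sigma^2\log\nu,\ \ |V_{j+1}^\top u|\le\rho,\ \ |u|^2\le8\sigma^2\},\qquad\Lambda_{j+1}=\int_UR_{j+1}\,d\mu_j.$$
Outside $\mathcal G_j(s)$, put $\Lambda_{j+1}=1$. Let $\mathbb E_j$ denote expectation given the first $j$ calls. On $\mathcal G_j(s)$ we have $\Lambda_{j+1}\le Z_{j+1}/Z_j$. Moreover, (3.2) and three applications of (3.7) give
$$\mathbb E_j\Lambda_{j+1}=\mu_j(U)\ge1-3/\nu.\tag{3.8}$$

A Gaussian integration in (3.3) gives
$$\mathbb E_j\Lambda_{j+1}^2=\iint_{U\times U}\exp X\,d\mu_j(u)\,d\mu_j(u'),\qquad X=4\nu a_{j+1}a'_{j+1}\langle u,Ju'\rangle.$$
Here $a'_{j+1}=\langle u',v_{j+1}\rangle$ and $J=P_{j+1}+\frac12v_{j+1}v_{j+1}^\top$, so that $\|J\|\le1$. We use the inequality $\exp X\le X+2\cosh X-1$.

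By (3.6), the second moment matrix of $\mu_j$ is at most $\sigma^2I/\nu$. The Cauchy–Schwarz inequality then gives $|\int_Ua_{j+1}u\,d\mu_j|\le\sigma^2/\nu$. The integral of $X$ over $U\times U$ is thus at most $4\sigma^4/\nu$.

On $U\times U$ we also have $|X|\le\beta|\langle u,Ju'\rangle|$ with $\beta=32\sigma^2\log\nu$. Insert this bound into $2\cosh X-1$, extend the integration in $u$ to the whole space, and apply (3.6). The result is at most $2\exp(4\sigma^4\beta^2/\nu)-1$. In view of (3.2),
$$\mathbb E_j\Lambda_{j+1}^2\le1+CM^8\log^2\nu/\nu.\tag{3.9}$$
The bounds in (3.8) and (3.9) hold trivially outside $\mathcal G_j(s)$.

*Step 4: conclusion.* Put $\Lambda=\Lambda_1\cdots\Lambda_q$. By (3.8) and (3.9), $\mathbb E\Lambda\ge1-3q/\nu$ and $\mathbb E\Lambda^2\le\exp(Cc_0)$. Thus $\mathbb E|\Lambda-1|\le0.01$ for small $c_0$.

For fixed $s$, the likelihood ratio of all the observations is $R=\int R_1\cdots R_q\,d\mathcal N(0,I/\nu)$. On $\mathcal G_q(s)$ we have $R\ge Z_q\ge\Lambda$. The total variation distance from the null law is therefore
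$$\mathbb E\max\{1-R,0\}\le1-\mathbb P(\mathcal G_q(s))+0.01.$$
Averaging over $s$ and using (3.5) completes the proof. □

It remains to place $G$ inside the given cone. Put $\varepsilon_0=c_1/192$.

**THEOREM 3.3.** *For each $\kappa\in(0,1)$ there is $c_\kappa>0$ such that, for all $(K,e)$, $n\ge2$, and $\varepsilon\in(0,\varepsilon_0]$,*
$$N_K(n,\varepsilon)\ge c_\kappa\min\{n^{1-\kappa},\ \exp(c_\kappa d(2\varepsilon_0/\varepsilon))\}.$$
*The bound remains valid for methods that need only work when $\bar x=0$, $f(x)=-x_1$, $F$ is a homogeneous quadratic mapping, and the following uniform second-order regularity condition holds:*
$$\forall\,h\in H_2(0),\ |h|=1,\quad\exists\,\bar h,\ |\bar h|=1:\qquad F''(0)[h,\bar h]-\varepsilon e\in K.\tag{3.10}$$

*Proof.* Put
$$t=2\varepsilon_0/\varepsilon,\qquad b=2^{-100/\kappa},\qquad q=\big\lfloor\min\{n^{1-\kappa},\exp(b^2d(t)/20)\}\big\rfloor.$$
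The mappings $F(x)=\pm\varepsilon|x|^2e$ show that at least one call is necessary. We may therefore assume that $q$ exceeds any prescribed constant depending on $\kappa$. We shall show that $q$ calls do not suffice.

Set $p=\lceil10b^{-2}\log q\rceil$ and $\nu=n-p-1$. For large $q$ we have $p+2\le d(t)$ and $\nu\ge n/2$, and $p/\nu$ is as small as we wish.

Choose $q^2$ independent uniform vectors in $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, the probability that some pair has inner product exceeding $b$ in absolute value is at most $q^4\exp(-b^2p/2)<1$. Hence there is a set $S$ of $q^2$ unit vectors with no such pair.

Take $\ell=\lceil(\kappa/50)\log_2q\rceil$. Then $b^\ell\le1/|S|$, and $M\le q^{\kappa/10}$ for large $q$. Consequently,
$$qM^2\le q^{6/5},\qquad pqM^8\log^2\nu\le Cb^{-2}n^{1-\kappa/5}\log^3n.$$
For large $q$, Proposition 3.2 applies and (3.1) has probability at least $0.99$.

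Take $T:\mathbb R^{p+2}\to Y$ satisfying (2.2), and define
$$f(x)=-\tau,\qquad F(x)=\varepsilon|x|^2e+\tfrac1{24}TG(x).\tag{3.11}$$
Then $F(0)=0$, $F'(0)=0$, $K_1=K_2=K$, and
$$F''(0)[h,\xi]=2\varepsilon\langle h,\xi\rangle e+\tfrac1{24}TG'(h)\xi.$$
A call at $h=(\tau,z,w)$ can be answered from $(A_1w,\dots,A_pw)$.

Assume (3.1). Then (2.1) holds by Lemma 3.1. For unit $h$,
$$\gamma(F''(0)[h]^2)=\tfrac1{12}\gamma(TG(h))-2\varepsilon\ \ge\ \frac{8\varepsilon}{c_1}|G(h)|-2\varepsilon.\tag{3.12}$$
In the null model this is at least $6\varepsilon$. Hence (A) holds, $H_2(0)=\{0\}$, and (3.10) is vacuous.

In the planted model, the zero of $G$ from Lemma 3.1 gives (B). If $h\in H_2(0)$ is any unit vector, then $|G(h)|\le c_1/4$ by (3.12). Lemma 3.1 provides $\xi$ with $G'(h)\xi=-2G(h)$ and $|\xi|\le1/2$. Since $G'(h)h=2G(h)$, the vector $\bar h=(h+\xi)/|h+\xi|$ satisfies $G'(h)\bar h=0$. Also, $\langle h,\bar h\rangle\ge\sqrt3/2$. This gives (3.10).

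A correct method thus accepts with probability at least $0.66$ in the null model and at most $0.34$ in the planted model. By Proposition 3.2, it cannot do so with $q$ calls. □

*Remark 3.1.* For the mapping (3.11), $F'(x)=F''(0)[x]$ and $F(x)=\frac12F'(x)x$. The lower bound therefore persists if a call may also return $F(x)$ and $F'(x)$ at an arbitrary point $x$ (a call requesting both these and $F''(0)[h]$ counts as two). Furthermore, (3.10) and [16, Theorem 2.2] give $T_D(0)=H_2(0)$ for these problems. No improvement in the description of the tangent cone can remove the difficulty.

## 4. Upper bound

We now show that large Lorentz sections are the only source of exponential cost. Throughout this section,
$$0<\varepsilon\le1,\qquad\delta=\frac{\varepsilon^2}{1800k},$$
and the argument $\bar x$ of derivatives is omitted. We say that a finitely supported random unit vector $h$ is a *witness* if
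$$\begin{gathered}\operatorname{Cov}h\preceq2\delta I,\qquad\mathbb E\langle f',h\rangle\le\delta,\\ \operatorname{dist}(\mathbb EF'h,K_1)\le\delta,\qquad\operatorname{dist}(\mathbb EF''[h]^2,K_2)\le\delta.\end{gathered}$$

**LEMMA 4.1.** *If a witness exists, then* (A) *fails.*

*Proof.* Put $x=\mathbb Eh$, $\Sigma=\operatorname{Cov}h$, and $\eta=\sqrt{2\delta k}=\varepsilon/30$. Note that $|x|\le1$ and $\operatorname{tr}\Sigma\le1$. Let $g,g'$ be independent $\mathcal N(0,\Sigma)$ vectors. The vector $\zeta=x+g$ has the same first and second moments as $h$. By Definition 2.2, $\mathbb E\|Tg\|\le\eta\|T\|$ for every linear $T:\mathbb R^n\to Y$.

The vectors $g+g'$ and $g-g'$ are independent, each distributed as $\sqrt2g$. By Jensen's inequality,
$$\begin{aligned}\mathbb E\|F''[g]^2-\mathbb EF''[g]^2\|&\le\mathbb E\|F''[g+g',g-g']\|\\&=2\mathbb E\|F''[g,g']\|\le2\eta\,\mathbb E|g|\le2\eta.\end{aligned}$$
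Adding the term $2F''[x,g]$, we see that the mean deviation of $F''[\zeta]^2$ from its expectation is at most $4\eta$. That of $F'\zeta$ is at most $\eta$. Since $k\ge1$, the same computations for scalar forms bound the mean deviations of $|\zeta|^2$ and $\langle f',\zeta\rangle$ by $4\eta$ and $\eta$.

Choose a realization for which the four deviations sum to at most $10\eta$. In particular, $||\zeta|^2-1|\le10\eta<1$. Replacing $\zeta$ by $\zeta/|\zeta|$ changes each of $\langle f',\zeta\rangle$, $F'\zeta$, and $F''[\zeta]^2$ by at most $10\eta$. Hence $\omega(\zeta/|\zeta|)\le\delta+20\eta<\varepsilon$. □

**LEMMA 4.2.** *Let $|a|\le1$. There is a randomized procedure that uses at most $(m/\delta)^C\log n$ calls and returns either a witness or a matrix $B\succeq0$. With probability at least $1/2$, it returns either a witness or a matrix satisfying*
$$\langle B(h^*-a),h^*-a\rangle>\delta\operatorname{tr}B\tag{4.1}$$
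*for every unit vector $h^*$ with $\omega(h^*)=0$.*

*Proof.* By Lemma A.1, choose a Euclidean norm on $Y$ with $\|y\|\le|y|\le\sqrt m\|y\|$. Use the Frobenius norm on symmetric matrices. In the resulting Euclidean product space, consider
$$\Phi(h)=\big(\langle f',h\rangle,\ F'h,\ F''[h]^2,\ (h-a)(h-a)^\top\big),\qquad|h|=1,$$
$$\mathcal C=\mathbb R_-\times K_1\times K_2\times\{\Sigma\mid\Sigma\preceq\delta I\}.$$
We have $|\Phi(h)|^2\le19m$ and $0\in\mathcal C$. Starting with any value of $\Phi$, we maintain a convex combination $z$ of values of $\Phi$. Let $\bar z$ be the projection of $z$ onto $\mathcal C$, and let $y=z-\bar z$. An iteration consists of the following steps.

1. If $|y|\le\delta$, return the distribution defining $z$.
2. By Lemma A.5, seek a unit vector $h$ minimizing $\langle y,\Phi(\cdot)\rangle$ to within $\delta^2/4$.
3. If $\langle y,z-\Phi(h)\rangle\le\delta^2/2$, return the matrix component $B$ of $y$.
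4. Otherwise, replace $z$ by $z+\alpha(\Phi(h)-z)$, where $\alpha=\delta^2/(152m)$.

The distribution in step 1 is a witness, because its covariance is at most its second moment about $a$. Step 4 decreases the squared distance to $\mathcal C$ by at least $\alpha\delta^2-76m\alpha^2=\delta^4/(304m)$. Thus there are at most $Cm^2\delta^{-4}$ iterations.

The function in step 2 is quadratic. Its linear part is known, and its matrix can be applied to a vector with one call. Both have norm at most $Cm$. By Lemma A.5, the stated budget suffices to make all the minimizations accurate with probability at least $1/2$.

Suppose that they are accurate and that the procedure stops in step 3. Then, for every unit $h^*$,
$$\langle y,\Phi(h^*)-\bar z\rangle\ge|y|^2-\tfrac34\delta^2>0.$$
If $\omega(h^*)=0$, the first three components of $\Phi(h^*)$ lie in the corresponding factors of $\mathcal C$. They contribute nonpositively to the left side, by the characterization of the projection. If $\Sigma$ is the matrix component of $z$, then $B$ is the positive part of $\Sigma-\delta I$. Hence $\langle B,\Sigma-B\rangle=\delta\operatorname{tr}B$, and the fourth component yields (4.1). □

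**THEOREM 4.3.** *Let $0<\varepsilon\le1$. For problems satisfying* (2.1), *there is a method using at most $\exp(Ck/\varepsilon^2)\log n$ calls that always accepts in case* (A) *and rejects with probability at least $2/3$ whenever* (1.3) *fails. In particular, it rejects with this probability whenever $\bar x$ is not a local solution.*

*Proof.* A *trial* starts at $a=0$ and has at most $J=\lfloor4/\delta\rfloor+1$ rounds. In each round, apply Lemma 4.2. If it returns a witness, reject. If it returns $B=0$, end the trial. Otherwise, let $\beta_i$ and $b_i$ be the eigenvalues and orthonormal eigenvectors of $B/\operatorname{tr}B$. Form the unit vector
$$v=\sum_i\pm\sqrt{\beta_i}\,b_i$$
with independent uniform signs, and replace $a$ by the projection of $a+\frac12\sqrt\delta\,v$ onto the unit ball.

The method runs $\lceil2(64/3)^J\rceil$ independent trials and accepts if none finds a witness. By Lemma 4.1, it always accepts in case (A).

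Suppose that (1.3) fails, and fix a unit $h^*$ with $\omega(h^*)=0$. If (4.1) holds, then $B\ne0$. The sum of random signs $Z=\langle v,h^*-a\rangle$ then satisfies $\mathbb EZ^2>\delta$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality and symmetry, $Z\ge\sqrt\delta/2$ with probability at least $3/32$. In that event, $|h^*-a|^2$ decreases by at least $\sqrt\delta Z-\delta/4\ge\delta/4$.

Thus, given the past, each round produces a witness or such a decrease with probability at least $3/64$. Initially $|h^*-a|^2=1$, so $J$ consecutive decreases are impossible. A trial therefore finds a witness with probability at least $(3/64)^J$. The probability that all trials fail is at most $\exp(-2)<1/3$.

The total number of calls is at most $\exp(C/\delta)(m/\delta)^C\log n$. Since $k\ge1$ and $\log m\le Ck$, this is the required bound. □

## 5. Comparisons and examples

The theory of [16] was extended to general closed convex constraint sets by Arutyunov, Avakov, and Izmailov [1], and developed through metric pseudoregularity by Gfrerer [12]. Those works concern the validity of optimality conditions. Theorem 3.3 applies to any method based on them that separates (A) from (B).

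Checking local optimality is NP-hard already for quadratic programs [19]. For a fixed number of homogeneous quadratic equations, the existence of a nonzero solution can be decided in polynomial time [3]. Brandão and Harrow [6] relate the running time of approximation algorithms for operator norms to Banach space geometry, through covering nets. These results concern explicitly given data. The lower bound here is unconditional and measures the information that must be acquired.

The closest earlier lower bound known to us is that of Simchowitz, El Alaoui, and Recht [22]. For one symmetric matrix with a fixed spectral gap, they show that order $\log n$ matrix-vector products are needed to approximate a leading eigenvector. Braverman et al. [7] obtain a bound linear in $n$ for an eigenvalue problem, at an accuracy that decreases polynomially in $n$. Theorem 3.3 reaches $n^{1-\kappa}$ at an absolute constant margin. The deformed Wigner model, the reduction to orthonormal calls, and the use of truncated likelihoods follow [22]. The additional ingredients are the hidden vector $s$ and the control of the conditional law of $u$ by $(I-2L(s))^{-1}$. The counting in Step 1 is in the spirit of Nisan's rank argument for noncommutative computation [21].

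On the algorithmic side, Krylov methods are known to handle trust-region problems [9, 15] and the numerical range of one matrix [10]. The iteration in Lemma 4.2 is a version of Gilbert's method [13]. Randomized rounding of semidefinite relaxations, with a logarithmic loss for scalar inequalities, appears in [20]. The idea of concentrating a relaxed solution before rounding it is also used in [2].

We next evaluate the bounds for three standard cones. Below, $\varepsilon\le\varepsilon_0$ and $J=\lfloor(\varepsilon_0/\varepsilon)^2\rfloor$, so that $2\sqrt J\le2\varepsilon_0/\varepsilon$. We use the standard fact that the largest square of $j$ centered Gaussian variables of variance at most 1 has expectation at most $C\log(2j)$.

**EXAMPLE 5.1.** Let $K=\mathbb R^m_-$ and $e=(-1,\dots,-1)$. Then $\gamma(y)=\max_iy_i$ and $k\le C\log(2m)$.

Suppose that $m\ge\max\{C,\varepsilon^{-4}\}$. Split the coordinates into $J$ blocks of size at least $\lfloor m/J\rfloor$, and apply Lemma 2.4 to each block. The product of the resulting operators satisfies (2.2) with $t=2\sqrt J$. Hence $d(2\sqrt J)\ge cJ\log m$, and
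$$c_\kappa\min\{n^{1-\kappa},m^{c_\kappa/\varepsilon^2}\}\le N_K(n,\varepsilon)\le m^{C/\varepsilon^2}\log n.$$
More generally, a finitely generated pointed cone with nonempty interior and $j$ facets has $k\le C\log(2j)$ for every $e$. At a fixed margin, its cost is at most a polynomial in $j$ times $\log n$.

**EXAMPLE 5.2.** Let $K=\{(y_0,y')\in\mathbb R\times\mathbb R^{m-1}\mid y_0\ge|y'|\}$ and $e=(1,0)$. Then $\gamma(y)=|y'|-y_0$, so $d(1)\ge m-1$ and $m-1\le k\le m$. Therefore
$$N_K(n,\varepsilon_0)\ge c_\kappa\min\{n^{1-\kappa},\exp(c_\kappa m)\}.$$
Take $m=\lceil c_\kappa^{-1}\log n\rceil$. Then at least $c_\kappa n^{1-\kappa}$ calls are needed. For the orthant of the same dimension and the same margin, a power of $\log n$ suffices. The tangent cone theorem of [16] has the same form for these two cones, but the cost of using it differs exponentially.

**EXAMPLE 5.3.** Let $K$ be the cone of positive semidefinite matrices of order $j$, and let $e=I$. The spectral norm is at most twice the largest absolute value of the quadratic form on a suitable net of at most $9^j$ unit vectors. Hence $k\le Cj$.

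Suppose that $j\ge2\varepsilon^{-2}$. For $J\times(j-J)$ matrices $\xi$, put
$$T\xi=\begin{pmatrix}0&\xi\\\xi^\top&0\end{pmatrix}.$$
Then $\|\xi\|_F/\sqrt J\le\gamma(T\xi)\le\|\xi\|_F$. Thus $d(\sqrt J)\ge J(j-J)$, and
$$c_\kappa\min\{n^{1-\kappa},\exp(c_\kappa j/\varepsilon^2)\}\le N_K(n,\varepsilon)\le\exp(Cj/\varepsilon^2)\log n.$$
The exponent is proportional to the order of the matrices, although $\dim Y=j(j+1)/2$.

Examples 5.1 and 5.3 show that the exponent $k/\varepsilon^2$ in Theorem 4.3 has the best possible order in general. We do not claim that its dependence on $\varepsilon$ is optimal for every individual cone.

## 6. Some further consequences

We conclude with two other settings to which the construction of section 3 applies.

**6.1. Second-order conditions for regular problems.** With $F$ from (3.11), consider
$$\min\{t\mid F(x)+te\in K\},\qquad(x,t)\in\mathbb R^n\times\mathbb R.$$
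Robinson's condition holds at the origin. Every $y^*$ in the positive dual cone of $K$ with $\langle y^*,e\rangle=1$ is a Lagrange multiplier there. Feasibility means that $t\ge\gamma(F(x))$.

On the event (3.1), the null model gives $t\ge3\varepsilon|x|^2$ at all feasible points. The planted model gives feasible points with $t=-\varepsilon|x|^2$ for all $x$ on a line. The bound of Theorem 3.3 therefore also applies to distinguishing quadratic growth from quadratic descent at a stationary point of a regular conic problem.

**6.2. Equality constraints.** Take $q=\lfloor n^{1-\kappa}\rfloor$ in the proof of Theorem 3.3, omit the operator $T$, and use the constraints $G(x)=0$. There are $O_\kappa(\log n)$ equations.

On the event (3.1), in the null model we have $|G(x)|\ge c_1|x|^2$ everywhere. In the planted model, $G$ has nonzero zeros and its derivative is surjective at each of them, so $G$ is 2-regular at the origin with respect to all of them. By Proposition 3.2, for large $n$, distinguishing these situations with probability $2/3$ requires more than $\lfloor n^{1-\kappa}\rfloor$ evaluations of $G$ and its Jacobian.

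## Appendix. Auxiliary results

The first four lemmas are published results or their immediate consequences. The fifth is a variant of results in [9, 15], and we include its proof.

**LEMMA A.1** (John's theorem and the Dvoretzky–Rogers lemma; see [18, Chapters 3 and 5]). *Every $m$-dimensional normed space has a Euclidean norm with $\|y\|\le|y|\le\sqrt m\|y\|$. It also admits an operator $T$ of norm at most 1 from Euclidean $\mathbb R^m$ such that $\mathbb E\|Tg\|^2\ge c\log m$.*

**LEMMA A.2** (see [14, 23]). *Let $\Gamma$ be a standard Gaussian $\nu\times p$ matrix. Then $\mathbb E\|\Gamma\|\le\sqrt\nu+\sqrt p$. If $p\le\nu$, then $\mathbb E\|\nu^{-1}\Gamma^\top\Gamma-I\|\le C\sqrt{p/\nu}$. If $\psi$ is sublinear and $\psi\le|\cdot|$, then*
$$\mathbb E\psi(g)-\sqrt p\le\mathbb E\min_{|\xi|=1}\psi(\Gamma\xi)\le\mathbb E\max_{|\xi|=1}\psi(\Gamma\xi)\le\mathbb E\psi(g)+\sqrt p.$$

**LEMMA A.3** (the logarithmic Sobolev inequality and Herbst's argument [5, 17]). *Let a probability measure on a convex body have density proportional to $\exp(-\Psi)$, where $\Psi''\succeq\alpha I$ and $\alpha>0$. If $\psi$ has Lipschitz constant $L$, then*
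$$\mathbb E\exp(\psi-\mathbb E\psi)\le\exp(L^2/(2\alpha)).$$

**LEMMA A.4** ([8] and Gaussian concentration [17]). *Fix $t\in\mathbb R$ and $\zeta>0$. For all sufficiently large $\nu$, a GOE matrix $W$ of order $\nu$ and any fixed unit vector $v$ satisfy*
$$\mathbb P\{|\lambda_{\max}(W+tvv^\top)-\varphi(t)|>\zeta\}\le2\exp(-\nu\zeta^2/16).$$

**LEMMA A.5.** *Let $A$ be a symmetric matrix of order $n$, $\|A\|\le1$, $|b|\le1$, and $\beta,\theta\in(0,1/2]$. With at most $C\beta^{-1}\log(n/(\beta\theta))$ products with $A$, one can find a unit vector that, with probability at least $1-\theta$, minimizes $\langle Ah,h\rangle+2\langle b,h\rangle$ on the unit sphere to within $\beta$.*

*Proof.* Take a standard Gaussian vector $g$, and minimize over the unit vectors of
$$V=\operatorname{lin}\{A^ib,\ A^ig\mid0\le i\le t\},\qquad t=\lceil C\beta^{-1}\log(n/(\beta\theta))\rceil.$$
Let $h^*$ be a minimizer on the whole sphere. By the classical optimality criterion for this problem, $Hh^*=-b$ for some $H=A-\lambda I\succeq0$. Then $|\lambda|\le2$, so $H\preceq3I$. The error at any unit vector $h$ equals $\langle H(h-h^*),h-h^*\rangle$.

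Put $P=I-H/4$, $\lambda_0=\lambda_{\min}(H)$, and $h_1=(I-P^t)h^*$. The polynomial $I-P^t$ in $H$ is divisible by $H$, so $h_1\in V$. Moreover,
$$0\le1-|h_1|^2\le2(1-\lambda_0/4)^t.$$

Let $g_1$ be the component of $g$ along a unit eigenvector for $\lambda_0$. With probability at least $1-\theta$, we have $|g_1|\ge\theta/2$ and $|g|^2\le2n/\theta$. In that event, $v=P^tg/|P^tg|\in V$ satisfies
$$\langle Hv,v\rangle\le\lambda_0+\beta/8+24n\theta^{-3}(1-\beta/32)^{2t}\le\lambda_0+\beta/4.$$

Choose $\alpha$ such that $|h_1+\alpha v|=1$ and $\alpha\langle h_1,v\rangle\ge0$. Then $\alpha^2\le1-|h_1|^2$. Since $x(1-x/4)^t\le4/t$ on $[0,3]$, the error at $h_1+\alpha v$ is at most
$$2\langle HP^th^*,P^th^*\rangle+2\alpha^2\langle Hv,v\rangle\le20/t+\beta/2\le\beta.\qquad\square$$

## REFERENCES

[1] A. V. Arutyunov, E. R. Avakov, and A. F. Izmailov, *Necessary optimality conditions for constrained optimization problems under relaxed constraint qualifications*, Math. Program., 114 (2008), pp. 37–68.

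[2] B. Barak, P. K. Kothari, and D. Steurer, *Quantum entanglement, sum of squares, and the log rank conjecture*, in Proc. 49th ACM Symposium on Theory of Computing, 2017.

[3] A. I. Barvinok, *Feasibility testing for systems of real quadratic equations*, Discrete Comput. Geom., 10 (1993), pp. 1–13.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000 (background on conic constraints and Robinson's condition).

[5] S. G. Bobkov and M. Ledoux, *From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities*, Geom. Funct. Anal., 10 (2000), pp. 1028–1052.

[6] F. G. S. L. Brandão and A. W. Harrow, *Estimating operator norms using covering nets*, arXiv:1509.05065, 2015.

[7] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proc. 33rd Conference on Learning Theory, 2020.

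[8] M. Capitaine, C. Donati-Martin, and D. Féral, *The largest eigenvalues of finite rank deformation of large Wigner matrices: Convergence and nonuniversality of the fluctuations*, Ann. Probab., 37 (2009), pp. 1–47.

[9] Y. Carmon and J. C. Duchi, *Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems*, arXiv:1806.09222, 2018.

[10] C. Chen and J. Urschel, *Estimating the numerical range with a Krylov subspace*, arXiv:2411.19165, 2024.

[11] T. Figiel, J. Lindenstrauss, and V. D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math., 139 (1977), pp. 53–94.

[12] H. Gfrerer, *On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs*, Set-Valued Var. Anal., 22 (2014), pp. 79–115.

[13] E. G. Gilbert, *An iterative procedure for computing the minimum of a quadratic form on a convex set*, SIAM J. Control, 4 (1966), pp. 61–80.

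[14] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math., 50 (1985), pp. 265–289.

[15] E. Hazan and T. Koren, *A linear-time algorithm for trust region problems*, Math. Program., 158 (2016), pp. 363–381.

[16] A. F. Izmailov and M. V. Solodov, *Optimality conditions for irregular inequality-constrained problems*, SIAM J. Control Optim., 40 (2001), pp. 1280–1295.

[17] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, Providence, RI, 2001.

[18] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math. 1200, Springer, Berlin, 1986.

[19] K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Program., 39 (1987), pp. 117–129.

[20] A. Nemirovski, C. Roos, and T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center*, Math. Program., 86 (1999), pp. 463–473.

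[21] N. Nisan, *Lower bounds for non-commutative computation*, in Proc. 23rd ACM Symposium on Theory of Computing, 1991, pp. 410–418.

[22] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proc. 50th ACM Symposium on Theory of Computing, 2018; arXiv:1804.01221.

[23] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, UK, 2018.
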